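\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newcommand{\Rm}{\mathbb{R}}
\newcommand{\Cm}{\mathbb{C}}
\newcommand{\mC}{\mathcal{C}}
\newcommand{\mA}{\mathcal{A}}
\newcommand{\mE}{\mathcal{E}}
\newcommand{\mG}{\mathcal{G}}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\def\lto{\longrightarrow}
\def\leq{\leqslant}
\def\geq{\geqslant}

\title{Analytic Lasry-Lions regularization with exact pinching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

Throughout, $H$ is a real Hilbert space, not necessarily separable, and derivatives are taken in the sense of Fr\'echet. For $t>0$ and a function $u$ on $H$, we write
$$
T_tu(x)=\inf_y\big(u(y)+\|y-x\|^2/t\big),\qquad
\check T_tu(x)=\sup_y\big(u(y)-\|y-x\|^2/t\big).
$$
We use the conventions of Bernard \cite{B}, with continuity included in the definitions. Thus $u:H\lto\Rm$ is $k$-semi-concave when $u-\|.\|^2/k$ is continuous and concave, and $k$-semi-convex when $u+\|.\|^2/k$ is continuous and convex. These conditions get stronger as $k$ increases. We denote by $\mC_k$ the set of functions which satisfy both. As is well known, these are the differentiable functions whose gradient is $(2/k)$-Lipschitz.

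The following result unifies the regularization theorem of Lasry and Lions \cite{LL} and the insertion lemma of Ilmanen \cite{Il}.

\begin{thm}[Bernard, \cite{B}]\label{old}
Let $f$ be bounded. The function $R_tf=\check T_tT_{2t}\check T_tf$ is $C^{1,1}$. It tends uniformly to $f$ as $t\lto0$ when $f$ is uniformly continuous. Finally, it is pinched: if $u\geq f\geq v$, where $u$ and $-v$ are $k$-semi-concave and $t\leq k$, then $u\geq R_tf\geq v$.
\end{thm}

Bernard's proof gives $R_tf\in\mC_t$. Pinching puts a limit on any further gain of regularity. Indeed, $f_t^+=T_t\check T_tf$ is the smallest $t$-semi-concave function above $f$, and $f_t^-=\check T_tT_tf$ is the largest $t$-semi-convex function below $f$. Every pinched regularization must therefore be equal to $f$ on the closed set
$$
K_t(f)=\{f_t^+=f_t^-\},
$$
which is the whole space when $f\in\mC_t$. We prove that, outside of this set, the regularity can be raised from $C^{1,1}$ to real analytic, with an arbitrarily small loss in the Lipschitz constant of the gradient.

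\begin{thm}\label{main}
Let $0<s<t$ and $\epsilon\geq0$. There is an operator $S=S^\epsilon_{s,t}$ on the bounded functions $f:H\lto\Rm$ which satisfies:
\begin{itemize}
\item Regularization: $Sf\in\mC_s$. Moreover, $Sf$ is real analytic on $H\setminus K_t(f)$ if $\epsilon=0$, and on all of $H$ if $\epsilon>0$.
\item Approximation: for uniformly continuous $f$, we have $\sup|S^\epsilon_{s,t}f-f|\lto0$ as $t$ and $\epsilon$ tend to $0$, whatever the choice of $s$.
\item Pinching: if $u\geq f\geq v$, where $u$ and $-v$ are $k$-semi-concave and $t\leq k$, then $u+\epsilon\geq Sf\geq v$.
\end{itemize}
If real analytic is replaced by $C^\infty$, then $S$ can in addition be chosen to preserve order and to commute with the addition of constants.
\end{thm}

For $\epsilon=0$, all three conclusions of Theorem \ref{old} are kept, and $Sf$ is analytic near every point at which it differs from $f$. For $\epsilon>0$, we get analytic approximations with $\|D^2Sf\|\leq2/s$ on $H$. The order-preserving operator is given by explicit formulas once an orthonormal basis is chosen. We do not know whether analyticity and preservation of order can be achieved together.

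Theorem \ref{main} follows from an analytic form of Ilmanen's lemma, in which the functions need not be bounded.

\begin{thm}\label{insertion}
Let $0<s<k$, and let $u\geq v$ be such that $u$ and $-v$ are $k$-semi-concave. There exists $w\in\mC_s$ which satisfies $u\geq w\geq v$ and is real analytic on $\{u>v\}$.

If real analytic is replaced by $C^\infty$, one can take $w=I(u,v)$, where $I$ is non-decreasing in the pair $(u,v)$ and $I(u+c,v+c)=I(u,v)+c$ for $c\in\Rm$.
\end{thm}

The range $s<k$ is optimal. On $\Rm^2$, take $k=1$,
$$
v(x)=\max(x_2,0)^2-\|x\|^2,\qquad u(x)=v(x)+e^{-x_1^2}.
$$
If $w$ is $1$-semi-convex and $u\geq w\geq v$, then $w-v$ is a convex function of $x_1$ lying between $0$ and $e^{-x_1^2}$. Hence $w=v$, which is not $C^2$, although $u>v$ everywhere.

There are two other limitations in infinite dimension. The second derivative in Theorem \ref{main} cannot be made uniformly continuous, see \cite{NS,V}. Also, while $R_t$ commutes with the linear isometries of $H$, no approximation scheme with values in $C^2$ can do so:

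\begin{thm}\label{symmetry}
If $H$ has infinite dimension, there is a bounded Lipschitz function $f$ on $H$ with the following property. If $g$ is $C^2$ and invariant under all surjective linear isometries which preserve $f$, then $\sup|f-g|\geq1/2$.
\end{thm}

Finally, Theorem \ref{insertion} has a counterpart on manifolds. Local semi-concavity is understood in charts.

\begin{thm}\label{manifold}
Let $X$ be a paracompact $C^\infty$ manifold modelled on $H$, and let $u\geq v$ be functions on $X$, with $u$ and $-v$ locally semi-concave. There is a locally $C^{1,1}$ function between $v$ and $u$ which is $C^\infty$ on $\{u>v\}$.
\end{thm}

\subsection*{Notes}

Fathi and Zavidovique \cite{FZ} gave another proof of Ilmanen's lemma, and Kry\v stof \cite{Kr} extended it to normed spaces and general moduli. Azagra and Ferrera \cite{AF} extended the Lasry-Lions theorem to Riemannian manifolds of bounded curvature. These results produce functions of class $C^{1,1}$ or $C^{1,\omega}$. In finite dimension, mollifiers then give smoothness outside of a closed set, as in the appendix of \cite{BZ}. The difficulty in Theorems \ref{main} and \ref{insertion} lies in infinite dimension.

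Analytic and smooth approximation on separable Hilbert spaces go back to Kurzweil \cite{Ku} and Moulis \cite{M}. Azagra, Fry and Keener \cite{AFK} obtained, on these spaces, analytic approximations which almost preserve the Lipschitz constant of the function. Recently, Wang \cite{W} proved fine $C^0$ and $C^1$ analytic approximation on arbitrary Hilbert spaces. These analytic approximation theorems control at most one derivative. Here we need two-sided and almost exact bounds on the second derivative, for data which are not $C^2$.

Several of our tools are borrowed. The smooth maximum of Lemma \ref{max}, and the use of small shifts to make a supremum locally finite, come from smooth renorming theory, see \cite{DFH,HJ}. Lemma \ref{analytic} follows the strategy of Wang, who regularizes functions of finitely many coordinates and of $\|x\|^2$ by Gaussian convolution, and then passes from uniform to fine approximation by a rescaling. Its proof also uses the partitions of unity of Moulis and the summation method of Kurzweil. We give it in full because we need two derivatives and a larger class of functions. The main new steps are Lemmas \ref{lattice} and \ref{uniform}. In the first, a convolution is restricted to a lattice, which gives smooth functions but only pointwise convergence. In the second, this convergence is made uniform with almost no loss of semi-convexity.

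\section{Smooth versions of the operators $T_t$ and $\check T_t$}

We fix an orthonormal basis $(e_\gamma)_{\gamma\in\Gamma}$ and write $x_\gamma=x\cdot e_\gamma$. Given a finite, possibly empty, list $E=(\gamma_1,\ldots,\gamma_l)$ of distinct indices, we set
$$
x_E=(x_{\gamma_1},\ldots,x_{\gamma_l}),\qquad
\pi_E(x)=(x_E,\|x\|^2)\in\Rm^{l+1}.
$$
A function is of \emph{finite type} on an open set if, near each point of this set, it has the form $b\circ\pi_E$ for some list $E$ and some $b\in C^\infty(\Rm^{l+1})$. Such functions are $C^\infty$. A $C^\infty$ function of finitely many of them is again of finite type.

The operators $T_t$ and $\check T_t$, with infinite values allowed, form semi-groups, preserve order and commute with the addition of constants. Each statement about one of them has a dual form for the other, since $\check T_t(-u)=-T_tu$. We use these dual forms freely. An $l$-semi-concave function is an infimum of paraboloids $c+\|.-z\|^2/l$, and $T_t$ sends such a paraboloid to $c+\|.-z\|^2/(l+t)$. This gives two standard facts (compare \cite{B}):
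\begin{itemize}
\item[(A)] We have $\check T_tT_tg\leq g$, with equality if $g$ is $t$-semi-convex.
\item[(B)] If $g$ is $l$-semi-concave and $T_tg$ is locally bounded, then $T_tg$ is $(l+t)$-semi-concave.
\end{itemize}

\begin{lem}\label{basic}
Let $f$ be $k$-semi-convex and let $0<t<k$.
\begin{itemize}
\item[(i)] The infimum defining $T_tf(x)$ is reached at a unique point $y(x)$. The function $T_tf$ is $t$-semi-concave and $(k-t)$-semi-convex.
\item[(ii)] If $f$ is of finite type near $y(x_0)$, then $T_tf$ is of finite type near $x_0$.
\item[(iii)] Assume that $f$ is also semi-concave. If $f_n\leq f$ are $k$-semi-convex and converge pointwise to $f$, then $T_tf_n$ converges pointwise to $T_tf$.
\end{itemize}
\end{lem}

\begin{proof}
(i) The function $f+\|.-x\|^2/t$ is continuous and strongly convex, so it has a unique minimizer. The quadratic form
$$
\|y-x\|^2/t+\|x\|^2/(k-t)-\|y\|^2/k
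$$
is non-negative, hence convex in $(x,y)$. Adding $f(y)+\|y\|^2/k$ and minimizing in $y$, we see that $T_tf+\|.\|^2/(k-t)$ is convex. It is continuous because $T_tf\leq f$. Finally, $T_tf-\|.\|^2/t$ is an infimum of affine functions.

(ii) Set $y_0=y(x_0)$ and $\Phi(y)=y+\frac t2\nabla f(y)$. Then $\Phi(y_0)=x_0$, and $D\Phi(y_0)$ is symmetric and bounded from below by $1-t/k>0$. So $\Phi$ is a local $C^\infty$ diffeomorphism. A critical point of a convex function is a minimizer, hence, for $y$ near $y_0$,
\begin{equation}\label{value}
T_tf(\Phi(y))=f(y)+\tfrac t4\|\nabla f(y)\|^2 .
\end{equation}
This settles the case of finite dimension, and we assume that $\dim H=\infty$.

Near $y_0$ we can write $f=c\circ\sigma$, where $c$ is $C^\infty$ and $\sigma(y)=(y',\|y''\|^2)$. Here $y'=y_E$ for some list $E$, and $y''$ is the remaining component of $y$. With $\lambda=1+t\partial_2c$, we have $\Phi(y)=(y'+\frac t2\partial_1c,\lambda y'')$. Therefore $\sigma\circ\Phi=\Psi\circ\sigma$, where
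$$
\Psi(y',\rho)=\big(y'+\tfrac t2\partial_1c(y',\rho),\ \lambda(y',\rho)^2\rho\big).
$$
The number $\lambda(\sigma(y_0))$ is positive, because it is the eigenvalue of $D\Phi(y_0)$ on the vectors $(0,h'')$ with $h''\perp y_0''$.

We claim that $D\Psi(\sigma(y_0))$ is invertible. If $y_0''\neq0$, then $x_0''\neq0$, so $D\sigma(x_0)$ is onto, and the claim follows from $\sigma\circ\Phi=\Psi\circ\sigma$. If $y_0''=0$, the matrix is block triangular, and its diagonal blocks $\mathrm{Id}+\frac t2\partial_1^2c$ and $\lambda^2$ are positive definite.

The right-hand side of (\ref{value}) is a $C^\infty$ function of $\sigma(y)$. By the claim, it is locally a $C^\infty$ function of $\sigma(\Phi(y))$, which proves (ii).

(iii) Fix $x$, and set $y=y(x)$, $F=f+\|.-x\|^2/t$ and $F_n=f_n+\|.-x\|^2/t$. Let $p_n$ be a subgradient of $F_n$ at $y$, and let $c=1/t-1/k$. Since $F$ is semi-concave and minimal at $y$, there is $C>0$ such that, for all $h$,
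$$
F_n(y)+p_n\cdot h+c\|h\|^2\leq F_n(y+h)\leq F(y+h)\leq F(y)+C\|h\|^2 .
$$
The choice $h=p_n/(2C)$ gives $\|p_n\|^2\leq4C(F(y)-F_n(y))\lto0$. We conclude with
$F(y)\geq\inf F_n\geq F_n(y)-\|p_n\|^2/(4c)$.
\end{proof}

Fix a convex $C^\infty$ function $\beta:\Rm\lto[0,\infty)$ which vanishes on $(-\infty,-1]$ and satisfies $\beta(0)=1$. Note that $\beta'>0$ wherever $\beta>0$. The \emph{smooth maximum} of a family of functions $a_i$, with widths $\eta_i>0$, is
$$
M(x)=\inf\Big\{m\in\Rm:\ \sum_i\beta\Big(\frac{a_i(x)-m}{\eta_i}\Big)\leq1\Big\}.
$$
The family may be uncountable. For fixed widths, $M$ is non-decreasing in the $a_i$, and adding the same constant to all the $a_i$ adds it to $M$.

\begin{lem}\label{max}
Assume that the $a_i$ are $k$-semi-convex and of finite type, and that $\sup_i(a_i+\eta_i)$ is locally bounded. Then $M$ is $k$-semi-convex, and
$$
\sup_ia_i\leq M\leq\sup_i(a_i+\eta_i).
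$$
Moreover, $M$ is of finite type near each point $x_0$ which satisfies:
\begin{itemize}
\item[(F)] There are an index $j$ and a neighborhood $V$ of $x_0$ such that, for all but finitely many $i$, we have $a_i+\eta_i\leq a_j$ on $V$.
\end{itemize}
\end{lem}

\begin{proof}
The sum exceeds $1$ if $m<a_i(x)$ for some $i$, and it vanishes if $m\geq a_i(x)+\eta_i$ for all $i$. This gives the bounds. The set of pairs $(x,m)$ such that
$$
\sum_i\beta\Big(\frac{a_i(x)+\|x\|^2/k-m}{\eta_i}\Big)\leq1
$$
is convex, because $\beta$ is convex and non-decreasing. Hence $M+\|.\|^2/k$ is convex. It is locally bounded, and thus continuous.

Under (F), the indices such that $a_i+\eta_i\leq a_j$ on $V$ contribute nothing to the sum when $x\in V$ and $m\geq a_j(x)$. On $V$, the function $M$ is therefore the smooth maximum of the finitely many remaining functions, which include $a_j$. For a finite family, $M$ is the unique solution of $\sum_i\beta((a_i-M)/\eta_i)=1$, and the derivative of this sum with respect to $M$ is negative at the solution. By the implicit function theorem, $M$ is a $C^\infty$ function of the $a_i$.
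\end{proof}

We now restrict the sup-convolution to the lattice
$$
\Lambda_n=\{y\in H:\ ny_\gamma\in\mathbb Z\text{ for all }\gamma\}.
$$
Its points have finite support, it is weakly closed, and two distinct points of $\Lambda_n$ are at distance at least $1/n$. For each $y\in H$, the distance from $y$ to $\Lambda_n$ tends to $0$: round the coordinates toward zero and use dominated convergence.

Given $0<\tau<k$, set $c=1/\tau-1/k$ and $\eta=c/(4n^2)$. For a $k$-semi-concave function $g$, we define $\check T^n_\tau g$ as the smooth maximum, with all widths equal to $\eta$, of the functions
$$
a_y(x)=g(y)-\|x-y\|^2/\tau-\eta,\qquad y\in\Lambda_n .
$$
For $k$-semi-convex $g$, we set $T^n_\tau g=-\check T^n_\tau(-g)$. With $k$ fixed, these operators preserve order and commute with the addition of constants.

\begin{lem}\label{lattice}
If $g$ is $k$-semi-concave, then $\check T^n_\tau g$ is $\tau$-semi-convex and of finite type on $H$. Moreover, $\check T^n_\tau g\leq\check T_\tau g$, and $\check T^n_\tau g\lto\check T_\tau g$ pointwise.
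\end{lem}

\begin{proof}
Each $a_y$ is $\tau$-semi-convex and of finite type, and $a_y+\eta\leq\check T_\tau g$, which is continuous by Lemma \ref{basic}. Lemma \ref{max} gives the semi-convexity and the inequalities $\sup_ya_y\leq\check T^n_\tau g\leq\check T_\tau g$. The convergence follows, since $g$ is continuous and each point of $H$ is a limit of points $y_n\in\Lambda_n$.

It remains to check (F) at a given point $x_0$. Set $\varphi(y)=g(y)-\|x_0-y\|^2/\tau$. Since $\varphi+c\|.\|^2$ is continuous and concave, for each $y$ there is $p_y\in H$ such that
\begin{equation}\label{strong}
\varphi(z)\leq\varphi(y)+p_y\cdot(z-y)-c\|z-y\|^2\qquad\text{for all }z.
\end{equation}
In particular, $m=\sup_{\Lambda_n}\varphi$ is finite and the set
$$
Y=\{y\in\Lambda_n:\ \varphi(y)\geq m-2\eta\}
$$
is bounded. We claim that it is finite. Otherwise, it contains a sequence of distinct points $z_i$ which converges weakly to some $y\in\Lambda_n$. For large $i$ we have $\|z_i-y\|\geq1/n$, and (\ref{strong}) gives
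$$
\limsup\varphi(z_i)\leq\varphi(y)-c/n^2\leq m-4\eta,
$$
a contradiction.

Hence $m=\varphi(y_0)$ for some $y_0\in Y$. On $\Lambda_n\setminus Y$, the quantity $\Delta(y)=m-\varphi(y)$ is larger than $2\eta$, and it grows quadratically by (\ref{strong}). So there is $C>0$ such that $\|y-y_0\|\leq C\Delta(y)$ on this set. For $y\in\Lambda_n\setminus Y$ and $\|x-x_0\|\leq\tau/(4C)$, we get
$$
a_{y_0}(x)-a_y(x)=\Delta(y)+\tfrac2\tau(x-x_0)\cdot(y_0-y)\geq\Delta(y)/2\geq\eta.
$$
This is (F).
\end{proof}

In infinite dimension there are points arbitrarily far from $\Lambda_n$, and the convergence in Lemma \ref{lattice} is not uniform. We overcome this by combining approximations from above and from below.

\begin{lem}\label{uniform}
Let $0<s<t$ and $\epsilon>0$. There is an operator $Q_\epsilon$ on $\mC_t$, which preserves order and commutes with the addition of constants, such that $Q_\epsilon w$ is $2s$-semi-convex, is of finite type on $H$, and satisfies
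$$
\check T_sw\leq Q_\epsilon w\leq\check T_sw+\epsilon.
$$
\end{lem}

\begin{proof}
Set $r=(s+t)/2$ and $h=\check T_sw$. By Lemma \ref{basic} and (B), the function $T_rw$ is $(t+r)$-semi-concave and $(t-r)$-semi-convex, and dually for $\check T_rw$. We can thus use the lattice operators with $k=t+r$ and $\tau=2r$, and define
$$
u_n=\check T_{r+s}\,T^n_{2r}\,\check T_rw,\qquad
v_n=T_{r-s}\,\check T^n_{2r}\,T_rw .
$$
By Lemmas \ref{lattice} and \ref{basic}, both functions are of finite type, $(r+s)$-semi-convex and $(r-s)$-semi-concave. By (A) and the semi-group property,
$$
T_{2r}\check T_rw=T_rw,\qquad \check T_{2r}T_rw=\check T_rw,\qquad
\check T_{r+s}T_rw=h=T_{r-s}\check T_rw.
$$
The last equality uses that $h$ is $(t-s)$-semi-concave. Lemma \ref{lattice} and Lemma \ref{basic}(iii) now show that $u_n\geq h\geq v_n$, and that $d_n=u_n-v_n$ tends pointwise to $0$.

The function $d_n$ is non-negative, and $D^2d_n\leq L:=2/(r-s)+2/(r+s)$. Taylor's formula therefore gives
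\begin{equation}\label{glaeser}
\|\nabla d_n\|^2\leq2Ld_n,\qquad d_n(x)\leq2d_n(x_0)+L\|x-x_0\|^2 .
\end{equation}

Define $\delta>0$ by $2/(r+s)+2L\delta=1/s$. Let $\chi$ be a $C^\infty$ function equal to $1$ on $(-\infty,-2]$ and to $0$ on $[0,\infty)$, with $-1\leq\chi'\leq0$. Set
$$
\phi(d)=\int_0^d\chi\big(\delta\log(2\xi/\epsilon)\big)\,d\xi\quad\text{for }d>0,
\qquad \phi(d)=d\quad\text{for }d\leq0 .
$$
This function is $C^\infty$, and $\phi(d)=d$ for $d\leq d_*:=\epsilon e^{-2/\delta}/2$. It satisfies
$$
0\leq\phi'\leq1,\qquad\phi(d)\leq\min(d,\epsilon/2),\qquad-\delta\leq d\,\phi''(d)\leq0 .
$$
The function $w_n=v_n+\phi(u_n-v_n)$ is of finite type, and it is non-decreasing in $u_n$ and in $v_n$. It is $2s$-semi-convex because, by (\ref{glaeser}),
$$
D^2w_n=(1-\phi')D^2v_n+\phi'D^2u_n+\phi''\,\nabla d_n\otimes\nabla d_n
\geq-\frac2{r+s}-2L\delta=-\frac1s.
$$
We also have $w_n\leq h+\min(d_n,\epsilon/2)$ everywhere, and $w_n=u_n\geq h$ where $d_n\leq d_*$.

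We define $Q_\epsilon w$ as the smooth maximum of the functions $a_n=w_n+\eta_n$, $n\geq1$, with widths $\eta_n=2^{-n-1}\epsilon$. No parameter depends on $w$, so $Q_\epsilon$ preserves order and commutes with the addition of constants. Since $a_n+\eta_n\leq h+\epsilon$, Lemma \ref{max} shows that $Q_\epsilon w$ is $2s$-semi-convex and at most $h+\epsilon$.

Given $x_0$, choose $j$ such that $d_j(x_0)<d_*$. Let $V$ be a neighborhood of $x_0$ on which $d_j\leq d_*$ and $L\|x-x_0\|^2\leq\eta_j/2$. On $V$ we have $Q_\epsilon w\geq a_j\geq h+\eta_j$, which proves the lower bound. For all large $n$, we have on $V$, by (\ref{glaeser}),
$$
a_n+\eta_n\leq h+2d_n(x_0)+\eta_j/2+2\eta_n\leq h+\eta_j\leq a_j.
$$
So (F) holds at $x_0$.
\end{proof}

The next lemma replaces two obstacles by $C^{1,1}$ ones without enlarging their contact set.

\begin{lem}\label{obstacles}
Let $u\geq v$, where $u$ and $-v$ are $k$-semi-concave, and let $0<t<k$. The functions $w^+=\check T_tT_tu$ and $w^-=T_t\check T_tv$ belong to $\mC_t$. They satisfy $u\geq w^+\geq w^-\geq v$, and $w^+>w^-$ on $\{u>v\}$.
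\end{lem}

\begin{proof}
The function $T_tu$ lies between the continuous functions $T_tv$ and $u$, so it is $(k+t)$-semi-concave by (B). By Lemma \ref{basic}, $w^+$ is $t$-semi-convex and $k$-semi-concave. By (A), it is the largest $t$-semi-convex function below $u$, and so $w^+\geq v$. Dually, $w^-$ belongs to $\mC_t$ and is the smallest $t$-semi-concave function above $v$. Hence $w^-\leq w^+$.

Assume that $u(x_0)>v(x_0)$. There is $p\in H$ such that
$$
P(x):=v(x_0)+p\cdot(x-x_0)-\|x-x_0\|^2/t\leq v(x)-(1/t-1/k)\|x-x_0\|^2 .
$$
Since $u-v$ is continuous, non-negative, and positive at $x_0$, the number $\alpha=\inf(u-P)$ is positive. The function $P+\alpha$ is $t$-semi-convex and below $u$, hence $w^+(x_0)\geq v(x_0)+\alpha$. As $w^+$ is $k$-semi-concave, the dual argument applies to the pair $w^+\geq v$, and gives $w^-(x_0)<w^+(x_0)$.
\end{proof}

\section{Proof of the main results}

\begin{proof}[Proof of Theorem \ref{insertion}]
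We first construct $I$. Set $t=(s+k)/2$ and $\Omega=\{u>v\}$, and let $w^\pm$ be given by Lemma \ref{obstacles}. The functions $h^\pm=\check T_sw^\pm$ are differentiable and $(t+s)$-semi-convex, and $T_sh^\pm=w^\pm$. Set $d=h^+-h^-\geq0$. For $n\geq2$, let $\eta_n=1/n^2$ and
$$
A_n=\frac1nQ_{\eta_n}w^++\Big(1-\frac1n\Big)Q_{\eta_n}w^--2\eta_n .
$$
By Lemma \ref{uniform}, $A_n$ is $2s$-semi-convex and of finite type, and
$$
h^-+d/n-2\eta_n\leq A_n\leq h^-+d/n-\eta_n .
$$
Let $W$ be the smooth maximum of the $A_n$, with widths $\eta_n$. It is $2s$-semi-convex, and $h^-\leq W\leq h^-+d/2$.

If $d(y)>0$, we can choose $j$ and $\alpha>0$ such that $A_j\geq h^-+\alpha$ on a neighborhood of $y$ on which $d$ is bounded. On this neighborhood, $A_n+\eta_n\leq h^-+d/n\leq A_j$ for all large $n$, so (F) holds. We conclude that
\begin{equation}\label{W}
W\text{ is of finite type and }h^-<W<h^+\text{ on the set }\{d>0\}.
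\end{equation}

We define $I(u,v)=T_sW$. This function belongs to $\mC_s$ by Lemma \ref{basic}, and it lies between $w^-$ and $w^+$. Each step of the construction preserves order and commutes with the addition of constants.

Let $x\in\Omega$ and $q=\|.-x\|^2/s$. Let $y$ be the minimizer of $W+q$, and let $y^+$ be that of $h^++q$. We claim that $d(y^+)>0$ and $d(y)>0$. If $d(y^+)=0$, then $\nabla d(y^+)=0$ because $d\geq0$. So $y^+$ is a critical point of the convex function $h^-+q$, and
$$
w^-(x)=(h^-+q)(y^+)=(h^++q)(y^+)=w^+(x),
$$
which contradicts Lemma \ref{obstacles}. If $d(y)=0$, then $h^+\geq W$ with equality at $y$, so $y=y^+$, and we have just excluded this case.

It now follows from (\ref{W}) and Lemma \ref{basic}(ii) that $I(u,v)$ is of finite type near $x$. We also get
$$
w^-(x)\leq(h^-+q)(y)<I(u,v)(x)\leq(W+q)(y^+)<w^+(x).
$$
This proves the second part of the theorem, and shows that $u>I(u,v)>v$ on $\Omega$.

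For the first part, choose $s'\in(s,k)$, and let $g\in\mC_{s'}$ be the function $I(u,v)$ built with $s'$ in place of $s$. Set $\delta=1/s-1/s'$. Lemma \ref{analytic} below gives a real analytic function $G$ on $\Omega$ such that $e=G-g$ satisfies, on $\Omega$,
$$
|e|+\|De\|+\tfrac12\|D^2e\|\leq
\min\big(\delta,\ u-g,\ g-v,\ \mathrm{dist}(.,H\setminus\Omega)^2\big).
$$
The last term is omitted if $\Omega=H$. Because of this term, the extension of $e$ by zero is $C^2$ on $H$, and its first two derivatives vanish outside of $\Omega$. Thus $\|D^2e\|\leq2\delta$ on $H$. The function $w=g+e$ belongs to $\mC_s$, lies between $v$ and $u$, and is equal to $G$ on $\Omega$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Let $Sf$ be a function given by Theorem \ref{insertion}, with $k=t$, for the pair $f_t^++\epsilon\geq f_t^-$. The regularization property is immediate. If $u$ and $v$ are as in the pinching property, then $u\geq f_t^+$ and $f_t^-\geq v$ by (A), so $u+\epsilon\geq Sf\geq v$. Finally,
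$$
T_tf\leq f_t^-\leq Sf\leq f_t^++\epsilon\leq\check T_tf+\epsilon ,
$$
and $T_tf$ and $\check T_tf$ tend uniformly to $f$ when $f$ is bounded and uniformly continuous \cite[Lemma 2]{B}. The order-preserving operator is $f\longmapsto I(f_t^++\epsilon,f_t^-)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{symmetry}]
Identify a closed subspace of $H$ with $L^2(0,1)$, let $P$ be the orthogonal projection onto it, and set $f(x)=\min(1,\|Px\|_{L^1})$. On the unit sphere of $L^2(0,1)$, the function $f$ takes all the values in $(0,1]$. It is enough to prove that $g$ is constant on this sphere. We restrict $g$ to $L^2(0,1)$, where it is invariant under a change of sign on an interval and under the exchange of two disjoint intervals of the same length.

Let $x\neq0$ be a step function and $p=\nabla g(x)$. Let $\omega\neq\omega'$ be Lebesgue points of $p$ near which $x$ is constant, and let $B,B'$ be the intervals of small length $\ell$ centered at these points. Let $z$ be equal to $0$ on $B\cup B'$ and to $x$ elsewhere. The changes of sign on $B$ and on $B'$, and the exchange of $B$ and $B'$, all fix $z$. Hence
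$$
\nabla g(z)\cdot1_B=\nabla g(z)\cdot1_{B'}=D^2g(z)(1_B,1_{B'})=0,
$$
and $D^2g(z)(1_B,1_B)$ and $D^2g(z)(1_{B'},1_{B'})$ have a common value $\mu$. Since $D^2g$ is continuous at $x$, we have $p=\nabla g(z)+D^2g(z)(x-z)+o(\sqrt\ell)$. Therefore
$$
p\cdot1_B=\mu\,x(\omega)+o(\ell),\qquad p\cdot1_{B'}=\mu\,x(\omega')+o(\ell).
$$
Eliminating $\mu$ and letting $\ell\lto0$, we get $x(\omega')p(\omega)=x(\omega)p(\omega')$. So $\nabla g(x)$ is a multiple of $x$. By density this holds for all $x\neq0$, and $g$ is constant on the unit sphere.
\end{proof}

\begin{proof}[Proof of Theorem \ref{manifold}]
In a chart centered at a given point, choose a ball $B$ around $0$ on which $u$ and $-v$ are Lipschitz and semi-concave. With a suitable cut-off $\theta$, the map $P(x)=\theta(\|x\|^2)x$ sends $H$ into $B$, is the identity near $0$, and has bounded first and second derivatives. On $B$, the function $u$ is an infimum of paraboloids whose first two derivatives are uniformly bounded. So $u\circ P$ is semi-concave on $H$, and so is $-v\circ P$. Theorem \ref{insertion}, applied to this pair, solves the problem near the given point. We glue the local solutions with a locally finite $C^\infty$ partition of unity, which exists by Toru\'nczyk's theorem \cite{T}. This preserves the inequalities and both regularity properties.
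\end{proof}

It remains to pass from finite type to analyticity. For a $C^2$ function $g$, we write
$$
|g|_x=|g(x)|+\|Dg(x)\|+\tfrac12\|D^2g(x)\|,
$$
so that $|fg|_x\leq|f|_x|g|_x$.

\begin{lem}\label{analytic}
Let $g$ be of finite type on an open set $\Omega\subset H$, and let $\epsilon:\Omega\lto(0,\infty)$ be continuous. There is a real analytic function $G$ on $\Omega$ such that $|G-g|_x\leq\epsilon(x)$ for all $x\in\Omega$.
\end{lem}

\begin{proof}
The $C^2$ functions on $H$ for which $\|f\|_*=\sup_x|f|_x$ is finite form a Banach algebra. Let $\mE$ be the subalgebra of those which have a holomorphic extension to $H_\Cm=\ell^2(\Gamma,\Cm)$ that is bounded on bounded sets. Let $\mA$ be the closure of $\mE$. A $C^\infty$ function of finitely many elements of $\mA$ belongs to $\mA$, by polynomial approximation in the $C^2$ norm on a cube.

For a function $c$ on $\Rm^d$ with finite $C^3$ norm, the Gaussian convolution
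$$
\mG_Nc(\zeta)=(N/\pi)^{d/2}\int_{\Rm^d}c(\xi)\exp\Big(-N\sum_i(\zeta_i-\xi_i)^2\Big)d\xi
$$
is entire on $\Cm^d$, and it satisfies
\begin{equation}\label{gauss}
\|\mG_Nc-c\|_{C^2(\Rm^d)}\leq\frac{C_d\|c\|_{C^3}}{\sqrt N},\qquad
|\mG_Nc(\zeta)|\leq e^{N|\mathrm{Im}\,\zeta|^2}\,(\mG_N|c|)(\mathrm{Re}\,\zeta).
\end{equation}

\medskip\noindent
\emph{Step 1. There are functions $\Theta_n\geq0$, $n\geq1$, of finite type on $H$ and with support in $\Omega$, such that the sets $\{\Theta_n\geq1\}$ cover $\Omega$, the function $\epsilon$ has a positive lower bound on the support of each $\Theta_n$, and both $\Theta_n$ and $\Theta_ng$ (extended by zero) belong to $\mA$.}

For each $p\geq0$, fix a countable family of compactly supported $C^\infty$ functions $\chi:\Rm^{p+1}\lto[0,1]$ with the following property: for every point and every neighborhood of it, one of the $\chi$ is equal to $1$ at the point and has its support in the neighborhood.

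Let $x\in\Omega$. Choose an open ball $B\subset\Omega$, of center $x$ and radius $3r$, on which $g=b\circ\pi_F$ and $\inf\epsilon>0$. Choose a list $E$, of length $p$, of indices $\gamma$ with $x_\gamma\neq0$, such that $\|x\|^2-|x_E|^2<r^2$. The open set
$$
O=\{(\xi,\sigma)\in\Rm^p\times\Rm:\ \xi_1\cdots\xi_p\neq0,\ |\xi-x_E|<r,\ \sigma-|\xi|^2<r^2\}
$$
contains $\pi_E(x)$, and $\pi_E^{-1}(O)\subset B$. Choose $\chi$ in our family, with support in $O$ and $\chi(\pi_E(x))=1$. We can assume that the list $F$ begins with $E$ and that $b$ has compact support. Let $l$ be the length of $F$, and let $\nu$ be an integer such that $\|b\|_{C^3}\leq\nu$ and $\epsilon\geq1/\nu$ on $B$. We call $(\chi,l,\nu)$ the label of $x$.

There are countably many labels, and we enumerate them. For the $n$-th label $(\chi,l,\nu)$, let $\mathcal L_n$ be the set of lists $E$ which occur with it. For each $E\in\mathcal L_n$, keep one corresponding pair $(F(E),b_E)$. We set
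$$
\Theta_n=\sum_{E\in\mathcal L_n}\chi\circ\pi_E,\qquad\text{so that}\qquad
\Theta_ng=\sum_{E\in\mathcal L_n}(\chi\circ\pi_E)\,(b_E\circ\pi_{F(E)}).
$$
On the support of $\chi$, all the $|\xi_i|$ are at least some $\lambda>0$. On a ball of radius $\lambda/2$ in $H$, only finitely many coordinates can reach this size. So the sums are locally finite on $H$, and only the membership in $\mA$ is left to prove.

Both functions have the form
$$
Z(x)=e^{-\|x\|^2}\sum_{E\in\mathcal L_n}m_E(x)\,c_E(\pi_{F(E)}(x)),
\qquad m_E(x)=\prod_{\gamma\in E}x_\gamma^2,
$$
where the $c_E$ are bounded in $C^3(\Rm^{l+1})$ uniformly in $E$. Let $Z_N$ be obtained by replacing each $c_E$ by $\mG_Nc_E$. We extend its terms to $H_\Cm$ by replacing $\|x\|^2$ by $\sum_\gamma z_\gamma^2$. We have
\begin{equation}\label{monomials}
\sum_E|m_E(z)|\leq\|z\|^{2p}\qquad\text{on }H_\Cm .
\end{equation}
With (\ref{gauss}), this shows that the series $Z_N$ converges absolutely, and that its partial sums are uniformly bounded on bounded sets. On a complex line, only countably many terms are non-zero. By Vitali's theorem, the sum is holomorphic on this line and can be differentiated term by term. Being locally bounded, $Z_N$ is thus holomorphic on $H_\Cm$.

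For $x\in H$, a unit vector $h\in H$ and $j\leq2$, Cauchy's formula and (\ref{monomials}) give
$$
\sum_E|\partial_h^jm_E(x)|\leq2(1+\|x\|)^{2p}.
$$
By (\ref{gauss}), we also have $|(\mG_Nc_E-c_E)\circ\pi_{F(E)}|_x\leq CN^{-1/2}(1+\|x\|)^2$, with $C$ independent of $E$, $N$ and $x$. The factor $e^{-\|x\|^2}$ absorbs these powers, so $\|Z_N-Z\|_*\lto0$. The same estimates show that $\|Z\|_*$ is finite. Hence $Z_N\in\mE$ and $Z\in\mA$.

\medskip\noindent
\emph{Step 2. The lemma holds when $\epsilon=1$.}

Let $\alpha:\Rm\lto[0,1]$ be $C^\infty$, equal to $0$ on $(-\infty,1/4]$ and to $1$ on $[1/2,\infty)$. The functions
\begin{equation}\label{partition}
\psi_n=\alpha(\Theta_n)\prod_{m<n}\big(1-\alpha(\Theta_m)\big)
\end{equation}
belong to $\mA$, are of finite type, and form a locally finite partition of unity on $\Omega$. Since $\alpha(\xi)/\xi$ is $C^\infty$, the function $g_n=\psi_ng$ is a $C^\infty$ function of $\Theta_1,\ldots,\Theta_n$ and $\Theta_ng$. So $g_n\in\mA$.

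Choose $\hat\Theta_m\in\mE$ with $|\hat\Theta_m-\Theta_m|\leq0.1$ on $H$. Choose $a_m>0$ such that $a_m|\hat\Theta_m(z)|\leq2^{-m}$ for $z\in H_\Cm$ with $\|z\|\leq m$. The map $J=(a_m\hat\Theta_m)_{m\geq1}$ is then continuous from $H_\Cm$ to $\ell^2(\mathbb N,\Cm)$, and real on $H$. Let $J_n$ consist of its first $n-1$ components. Let $\theta:\Rm\lto[0,1]$ be $C^\infty$, equal to $1$ on $(-\infty,0.6]$ and to $0$ on $[0.7,\infty)$, and set
$$
\theta_n(\xi)=\prod_{m<n}\theta(\xi_m/a_m),\qquad\xi\in\Rm^{n-1}.
$$
Where $g_n\neq0$, we have $\Theta_m<1/2$ for all $m<n$, hence $\theta_n\circ J_n=1$. So $g_n=g_n\cdot(\theta_n\circ J_n)$. We can therefore choose first $P_n\in\mE$ close to $g_n$, and then $N_n$ large, so that $\kappa_n=(\mG_{N_n}\theta_n)\circ J_n$ (with $\kappa_1=1$) satisfies
$$
\|P_n\kappa_n-g_n\|_*\leq2^{-n},\qquad
N_n\geq n^2+n\log\Big(1+\sup_{z\in H_\Cm,\,\|z\|\leq n}|P_n(z)|\Big).
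$$
The function $G=\sum_nP_n\kappa_n$ is well defined on $\Omega$, and $|G-g|_x\leq1$.

Let us prove that $G$ is analytic near $x_0\in\Omega$. Choose $m$ such that $\Theta_m(x_0)\geq1$, and a bounded neighborhood $V$ of $x_0$ in $H_\Cm$ on which $\|J-J(x_0)\|\leq0.05\,a_m$. For $z\in V$ and $n>m$, the point $\zeta=J_n(z)$ satisfies $|\mathrm{Im}\,\zeta|\leq0.05\,a_m$ and $\mathrm{Re}\,\zeta_m\geq0.85\,a_m$. On the other hand, $\theta_n$ vanishes for $\xi_m\geq0.7\,a_m$. We use (\ref{gauss}) and the bound $\sqrt{N/\pi}\int_\tau^\infty e^{-N\xi^2}d\xi\leq e^{-N\tau^2}$, valid for $\tau\geq0$, to get
$$
|\kappa_n(z)|\leq\exp\big(N_na_m^2(0.05^2-0.15^2)\big)=\exp(-N_na_m^2/50).
$$
By the choice of $N_n$, we have $|P_n\kappa_n|\leq e^{-n}$ on $V$ for all large $n$. The series converges uniformly on $V$, and its sum is holomorphic.

\medskip\noindent
\emph{Step 3. The general case.}

Apply Step 1 with the function $\epsilon'(x)=\min\big(1/2,\ \epsilon(x)/(2+2|g|_x)\big)$, and define $\psi_n$ by (\ref{partition}). Choose $c_n>0$ such that $c_n\|\psi_n\|_*\leq2^{-n}\epsilon'$ on the support of $\Theta_n$. The function $\rho=\sum_nc_n\psi_n$ is positive and of finite type on $\Omega$, and $|\rho|_x\leq\epsilon'(x)$.

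Step 2, applied to $1/\rho$ and to $g/\rho$, gives analytic functions $G_0=1/\rho+e_0$ and $G_1=g/\rho+e_1$ on $\Omega$, with $|e_0|_x\leq1$ and $|e_1|_x\leq1$. Since $|\rho e_0|_x\leq1/2$, the function $G_0$ is positive and $|(1+\rho e_0)^{-1}|_x\leq2$. The analytic function $G=G_1/G_0$ satisfies
$$
|G-g|_x=\Big|\frac{\rho\,(e_1-ge_0)}{1+\rho e_0}\Big|_x
\leq2\epsilon'(x)(1+|g|_x)\leq\epsilon(x),
$$
as required.
\end{proof}

\end{document}
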